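# HOW OFTEN MUST A TEST-TIME RESPONSE BE REPLACED? NEAR-TIGHT BOUNDS FOR EVERY POSTERIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent facing an unknown partner can form a posterior over partner programs and compute a response at test time. The posterior keeps moving while that response runs, so the response goes stale. We determine the worst-case cost of this staleness for every posterior, up to logarithmic factors. The setting is a finite, fully observed game with total reward in $[0,1]$ and $n$ memoryless candidate partners. The agent plays a memoryless policy and may replace it at most $M$ times, at moments of its choice. For a posterior $b_1\ge\dots\ge b_n$, let

$$\Phi=\min\Big\{\sum_{i\ge2}\frac{b_i}{1+m_i}\;:\;m_i\ge0,\ \sum_{i\ge 2}m_i\le M\Big\}.$$

The worst-case loss against the Bayes-optimal history-dependent policy is $\Omega(\Phi)$ and $O(\Phi\log^5(8M/\Phi))$. The upper bound does not depend on the horizon, the number of states, or the separation between partners. In particular, $\tilde\Theta(n/\varepsilon)$ replacements are necessary and sufficient in the worst case for a small loss $\varepsilon$. The result counts replacements and does not bound the time needed to find them.

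## 1 INTRODUCTION

A partner's first actions seldom settle who it is. The agent must commit to routes and roles while the evidence is still arriving, and some commitments cannot be undone. Type-based ad hoc teamwork keeps a posterior over candidate partners for this purpose (Albrecht et al., 2016; Barrett et al., 2017). Updating the posterior is cheap. Turning it into a policy is expensive.

The paper on test-time best response (TTBR; Anonymous, 2027) compares two schedules for that expense: improve a policy once, or plan at every step. Its regret bound concerns the exact best response to the posterior, a Bayes-adaptive policy (Duff, 2002) that may react to every observation. The paper does not say how much of that reactivity is needed, or what a schedule between the two extremes can achieve.

Earlier results cover parts of this question. Dimitrakakis (2011) computes a memoryless policy for a fixed belief and recomputes it at intervals. Planning guarantees are available when uncertainty resolves quickly (Arumugam & Singh, 2022; Chen et al., 2024). Bordais & Raskin (2026) need no such assumption, but their bound on the number of belief updates is exponential in the bit length of the transition probabilities. Low-switching reinforcement learning (Abbasi-Yadkori & Szepesvári, 2014; Qiao et al., 2022) preserves the order of the regret over a long interaction, which is a different goal from preserving the Bayes value of one irreversible episode.

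We ask: *given a posterior and $M$ opportunities to replace a memoryless policy, how much of the Bayes-optimal value can be kept?* We prove (1) a lower bound for every posterior, in a game whose only state is a clock (Proposition 1); (2) an upper bound for every finite, fully observed game with memoryless partners, which matches it up to logarithmic factors (Theorem 1); and (3) two consequences: any history-dependent policy can be matched to within $\tilde O(n/M)$ against all $n$ partners at once, and evidence about the partner converts into saved replacements at an explicit rate (Corollaries 1 and 2).

## 2 PRELIMINARIES

**Games with an unknown partner.** States, actions and outcomes are finite. The state includes the clock, so every path reaches a terminal state. At a non-terminal state $s$ the ego chooses an action $a$ and observes an outcome $y$, which consists of the partner's action and the next state $s_y$. Each of $n$ partner programs maps states to action distributions, so program $i$ induces a known kernel $P_i(y\mid s,a)$. Rewards $R(s,a,y)$ are non-negative and sum to at most 1 along every path. The upper bounds use only these kernels, so they hold for arbitrary finite-horizon latent MDPs with such rewards.

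**The posterior response.** Let $V_i(\pi)$ be the return of a history-dependent policy $\pi$ with partner $i$. For a belief $b$, put $V_b(\pi)=\sum_ib_iV_i(\pi)$ and $V^\star(b)=\max_\pi V_b(\pi)$. The *loss* of $\pi$ is $V^\star(b)-V_b(\pi)$.

**Controllers.** A *table* is a map from states to actions. A *controller* loads a table and plays it. Before any step it may *switch* to another table, and both the decision and the new table may depend on the whole history and on private randomness. Let $N$ be the number of tables it loads. An *$M$-switch controller* switches at most $M$ times on every history. Define

$$\Lambda_M(b)=\sup_{\text{games and partner programs}}\ \ \min_{M\text{-switch controllers }\mathcal C}\ \big[V^\star(b)-V_b(\mathcal C)\big].$$

Throughout, $M\ge1$, and $C$ denotes an absolute constant whose value may change.

## 3 THE PRICE OF A SWITCHING BUDGET

§3.1 identifies what a posterior demands, §3.2 shows that the demand can be met in expectation, and §3.3 combines the two under a hard budget. Proofs are in Appendices B and C.

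### 3.1 WHEN DOES REPLACING THE POLICY MATTER?

**Definition 1 (allocation profile).** Order the hypotheses so that $b_1\ge\dots\ge b_n$. Then

$$\Phi_M(b)=\min\Big\{\sum_{i\ge2}\frac{b_i}{1+m_i}\;:\;m_i\in[0,\infty),\ \sum_{i\ge2}m_i\le M\Big\}.$$

The leading hypothesis is free. A rival costs its whole mass if it is ignored, and that cost falls in inverse proportion to the switches spent on it.

**Proposition 1 (every posterior has a hard game).** *For every $b$ and $M$ there is a game of horizon $O(n+M)$, whose only non-terminal state variable is the clock, in which every $M$-switch controller loses at least $\Phi_M(b)/C$.*

The game gives each pair of hypotheses its own phase of weak signals. The controller does not know which phase concerns the true partner, so it has to keep up in all of them.

### 3.2 KEEPING UP WITH A MOVING POSTERIOR

**Proposition 2 (few switches in expectation).** *Fix a game, a starting state and any belief $b$, not necessarily ordered. Let $m_1,\dots,m_n\ge1$ with $m_1=\max_im_i$, and put $\bar m=\sum_im_i$. Suppose $\eta\in(0,1]$ satisfies*

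$$\varphi(b):=\sum_{i\ge2}b_i/m_i\le\eta .$$

*Then some controller has loss at most $C\eta$ and $\mathbb E N\le C\bar m\log^3(8\bar m/\eta)$.*

The obvious argument refreshes the policy whenever the belief has moved by $r$. That takes about $r^{-2}$ refreshes, and each stale period can cost about $r$, so the resulting bound is vacuous. The proof uses two other ideas.

*Smoothing makes staleness harmless.* Multiply the weight of hypothesis $i$ by independent log-normal noise of log-variance $1/m_i$. The smoothed Bellman gaps are non-negative, and they change by only a small factor, up to a negligible tail, while the belief stays within the noise scale. Freezing the belief then gives an ordinary MDP, in which a table is optimal. Each round of smoothing halves the advantage of history-dependent play over such a period, up to the cost of two switches (Lemma 2).

*Tilting makes smoothing cheap.* Noise of size $r$ can change a value function by order $r$ at a kink, which would give a loss of order $M^{-1/2}$. We instead smooth a weighted sum of the *logarithms* of the returns, in a game whose transitions are tilted towards reward. Jensen's inequality converts the result back to the original objective. The price is a relative entropy of order $r^2$, which gives the rate $M^{-1}$.

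### 3.3 THE BOUND FOR A HARD BUDGET

**Theorem 1 (price of a switching budget).** *In the setting of §2, for every $b$, every $M\ge1$ and every $\varepsilon\in(0,1]$ with $\varepsilon\ge\Phi_M(b)$,*

$$\Phi_M(b)/C\ \le\ \Lambda_M(b)\ \le\ C\,\varepsilon\log^5(8M/\varepsilon).$$

Three regimes follow.

- With a constant budget, $\Phi_M(b)$ has the order of the residual mass $1-b_1$.
- For the uniform posterior on $n\ge2$ partners, $\Phi_M(b)$ has order $n/(n+M)$. A partner's identity carries only $\log n$ nats, yet acting on it in time can require order $n$ switches.
- Taking $m_i\propto\sqrt{b_i}$ gives

$$\Phi_M(b)\le\frac1M\Big(\sum_{i\ge2}\sqrt{b_i}\Big)^2. \tag{1}$$

For example, if $b_i\propto i^{-3}$, the loss is $\tilde O(1/M)$ however large the class is.

## 4 CONSEQUENCES

**Q1: Can one controller serve every partner at once?**

**Corollary 1.** *For every history-dependent policy $\pi$ there is a randomised $M$-switch controller $\mathcal C$ such that*

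$$V_i(\mathcal C)\ge V_i(\pi)-C\,\frac nM\log^5(8M)\qquad\text{for all } i.$$

Any attainable compromise between serving a stranger and retaining skill with other members of the class therefore survives the budget, up to this error. Several episodes can also be concatenated into one game with reward only in the last. The same bound then covers optimal active probing followed by deployment, for any number of probing episodes.

**Q2: How many switches does evidence save?** Let $b$ be the exact posterior from a prior $p$ after observing partner $\theta$. Let $\mathcal E_d$ be the event that the accumulated Bhattacharyya evidence against every rival is at least $d$, and let $S_\theta=\sum_{i\ne\theta}\sqrt{p_i/p_\theta}$. Lemma 1 of Anonymous (2027) gives $\mathbb E_\theta[\sqrt{b_i/b_\theta}\,\mathbf 1_{\mathcal E_d}]\le\sqrt{p_i/p_\theta}\,e^{-d}$ for each $i\ne\theta$.

**Corollary 2.** *For $\eta\in(0,1]$,*

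$$\mathbb P_\theta\Big(\mathcal E_d\ \text{ and }\ \Phi_M(b)>\frac{S_\theta^2e^{-2d}}{\eta^2M}\Big)\le\eta .$$

The square-root odds that control identification thus also control the switching budget. In this bound, one more nat of evidence is worth a factor $e^2$ in switches.

## 5 LIMITATIONS AND CONCLUSION

Theorem 1 is an existence result. Its controller may monitor the history at every step, and we give no efficient way to find its tables. Exact planning in this model is PSPACE-hard (Steimle et al., 2021). The lower bound concerns memoryless tables, so it does not apply to a recurrent network that carries out the filtering itself. The bounds are specific to each posterior but worst-case over games. We assume an observed state and a partner inside the class, and we have not determined the right logarithmic factor.

Under these assumptions, replanning at every step is unnecessary for near-optimal play. What $M$ replacements can guarantee is determined, up to logarithmic factors, by the allocation profile of the posterior.

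## A RELATED WORK

**Latent and multi-environment MDPs.** Chatterjee et al. (2025) and Bordais & Raskin (2026) approximate values for parity objectives, which we do not treat. The latter algorithm solves an ordinary MDP between informative transitions and discards hypotheses of small weight. We use the same discarding step. The difference is that one of our tables may remain in use through arbitrarily many informative transitions.

**Limited adaptivity.** Block-adaptive policies approximate adaptive ones in stochastic knapsack and related dynamic programs (Bhalgat et al., 2011; Fu et al., 2018). Those results use structure that a general state space lacks.

**Origins of the techniques.** Smoothing the value of a restricted policy class to obtain an approximate supersolution is Krylov's (1999) method for piecewise constant controls, sharpened by Jakobsen et al. (2019). Their analyses use regularity of a diffusion. Our state has no regularity, and Lemma 2 takes its place. The tilt is a Doob transform, and the accompanying Jensen bound is the one used in control as inference (Dayan & Hinton, 1997; Toussaint & Storkey, 2006). Its role here, making a perturbation cost second order, is an entropic analogue of the regularisation of Lasry & Lions (1986). The square-root likelihood supermartingale in Lemma 3 is classical and also underlies Lemma 1 of Anonymous (2027).

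## B THE HARD GAME

**Proof of Proposition 1.** Assume $b_2>0$, since otherwise $\Phi_M(b)=0$. Put $f(x)=\min\{x,\sqrt{\lambda x}\}$, and choose $\lambda>0$ so that

$$\Sigma:=\sum_{i\ge2}f(b_i)=16\lambda M.$$

This is possible because $\Sigma/\lambda$ decreases continuously from $\infty$ to $0$. The allocation $m_i=f(b_i)/(16\lambda)$ sums to $M$. It satisfies $b_i/(1+m_i)\le16f(b_i)$, as one checks separately for $b_i\le\lambda$ and $b_i>\lambda$. Hence $\Phi_M(b)\le16\Sigma$.

*Construction.* For each $j$ with $b_{2j}>0$, give partners $2j-1$ and $2j$ the bits $z=+1$ and $z=-1$. The phases are played in order. Phase $j$ has rounds $t=0,\dots,T_j$, where $T_j=\lceil\sqrt{b_{2j}/\lambda}\,\rceil$. The horizon is $O(n+\Sigma/\lambda)=O(n+M)$.

In each round the ego names a number $a\in[-1,1]$ from a finite set specified below. Simultaneously the partner acts:

- A partner outside pair $j$ emits a fair sign.
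- A partner $i$ in pair $j$ announces its bit $z$ with probability $1/(2T_j)$. The game then ends with reward $(b_{2j}/b_i)\,(1-(a-z)^2/4)$.
- Otherwise that partner emits a sign of mean $\beta z$, where $\beta=1/(2\sqrt{T_j})$.

There are no other rewards, and the ego's actions do not affect the dynamics.

*Loss in one round.* Let $\mathbb P_0$ be the law under which all rounds produce fair signs. At round $t$ of phase $j$, let $y_1,\dots,y_t$ be the signs already seen in that phase, and put $D_\pm=\prod_{u\le t}(1\pm\beta y_u)$. The best action is

$$a^\star=\frac{D_+-D_-}{D_++D_-}=\tanh\Big(\operatorname{artanh}(\beta)\sum_{u\le t}y_u\Big).$$

Let the action set consist of all possible values of $a^\star$. The round contributes to the loss exactly

$$\frac{b_{2j}}{2T_j}\Big(1-\frac1{2T_j}\Big)^t\ \mathbb E_0\Big[(D_++D_-)\frac{(a-a^\star)^2}{4}\Big].$$

Here $(1-1/(2T_j))^t\ge1/2$ and $D_++D_-\ge2(1-\beta^2)^{t/2}\ge1$.

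It suffices to treat deterministic controllers. Fix $t\ge1$ and condition on all signs before $y_t$. By Chebyshev's inequality, $|\sum_{u<t}y_u|\le2\sqrt{T_j}$ with probability at least $3/4$. On that event the argument of $\tanh$ lies in $[-2,2]$ for both values of $y_t$, so the two values of $a^\star$ differ by at least $1/(C\sqrt{T_j})$. If the controller switches after neither value of $y_t$, it plays the same action after both.

Let $p_{jt}$ be the $\mathbb P_0$-probability of a switch just before this round. The probability that it would switch after at least one value of $y_t$ is at most $2p_{jt}$. The round therefore costs at least

$$\frac{b_{2j}}{C\,T_j^2}\Big(\frac34-2p_{jt}\Big).$$

*Summing.* We have $\sum_{j,t}p_{jt}\le M$, $b_{2j}/T_j^2\le\lambda$ and $b_{2j}/T_j\ge f(b_{2j})/2$. Since $b$ is ordered, $\sum_jf(b_{2j})\ge\Sigma/2$. The total loss is at least

$$\frac1C\Big(\frac3{16}\Sigma-2\lambda M\Big)=\frac{\Sigma}{16C}\ge\frac{\Phi_M(b)}{256\,C}.\qquad\square$$

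## C PROOFS

Write $|w|$ for the $\ell_1$ norm, $\|x\|$ for the Euclidean norm, $\circ$ for the coordinatewise product, and $H(P,Q)=\sum_y(\sqrt{P(y)}-\sqrt{Q(y)})^2$. A function of $w\in\mathbb R_+^n$ is *homogeneous* if it is positively homogeneous of degree one. Besides the maximal inequalities of Doob and Ville, we use Gaussian concentration: if $f$ is $\beta$-Lipschitz and $g$ is standard Gaussian, then $\mathbb P(f(g)>\mathbb Ef(g)+\beta x)\le e^{-x^2/2}$ (Boucheron et al., 2013, Theorem 5.6).

Sections C.1–C.4 prove Proposition 2. In them $s_0$ is the starting state, and

$$L=\log\frac{8\bar m}{\eta},\qquad c=\frac{\eta}{\bar mL^3},\qquad k=\Big\lceil\log_2\frac3c\Big\rceil,\qquad\sigma_i^2=\frac1{km_i}.$$

Then $c\le1/8$, $\log(1/c)\le4L$, $\sigma_i\le1$ and $n\le\bar m$.

### C.1 The tilted game

Add a fictitious outcome $\dagger$ leading to a terminal state. Define weights

$$K_i(y\mid s,a)=P_i(y\mid s,a)\quad(y\ne\dagger),\qquad K_i(\dagger\mid s,a)=\sum_{y\neq\dagger}P_i(y\mid s,a)R(s,a,y).$$

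Fix a deterministic optimal policy $\pi^\star$ for $b$, defined on all outcome sequences. At a history $h$, let $\alpha_i(h)\in[1,2]$ be one plus its expected remaining reward with partner $i$. Thus $\alpha_i=1$ at terminal states, including after $\dagger$. With $s$ the last state of $h$ and $a=\pi^\star(h)$,

$$\alpha_i(h)=\sum_yK_i(y\mid s,a)\,\alpha_i(hy).$$

Each non-terminal history $h$ defines a *tilted action* $q=q(h)$ at $s$. It has underlying real action $a$, and its kernels and rewards are

$$Q_i(y\mid q)=\frac{K_i(y\mid s,a)\,\alpha_i(hy)}{\alpha_i(h)},$$

$$\ell_i(q)=\sum_yQ_i(y\mid q)\log\frac{K_i(y\mid s,a)}{Q_i(y\mid q)}=\log\alpha_i(h)-\sum_yQ_i(y\mid q)\log\alpha_i(hy). \tag{2}$$

Each $Q_i(\cdot\mid q)$ is a probability distribution, and $|\ell_i(q)|\le\log2$. In the *tilted game*, all the finitely many tilted actions at $s$ are available, however $s$ was reached.

A *plan* is a possibly randomised rule which, at each history of the tilted game, chooses a tilted action or stops ($\perp$). It must stop at terminal states. A plan is *Markov* if its action, whenever it does not stop, is a fixed function of the state. Its stopping rule is unrestricted.

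For a plan started at $(s,w)$ and a homogeneous function $f$, write

$$[\![f]\!]=\sum_{h,q}\Pr(h,q)\,f\big(s_h,q,w\circ Q(h)\big).$$

Here $s_h$ is the last state of $h$, $Q_i(h)$ is the product of the kernels $Q_i$ along $h$, and $\Pr(h,q)$ is the product of the probabilities of the plan's own choices, ending with $q$. The sum includes $q=\perp$.

For homogeneous $F(s,w)$, set $G_F(s,\perp,w)=0$, $\ell(\perp)=0$, and

$$G_F(s,q,w)=\langle w,\ell(q)\rangle+\sum_yF\big(s_y,w\circ Q(y\mid q)\big)-F(s,w).$$

Telescoping gives

$$[\![G_F]\!]=[\![\langle w,\ell\rangle]\!]+\sum_h\Pr(h,\perp)F\big(s_h,w\circ Q(h)\big)-F(s,w). \tag{3}$$

Call $F$ *admissible* if it is homogeneous, is 1-Lipschitz in $\ell_1$, vanishes at terminal states, and satisfies $[\![G_F]\!]\le c|w|$ for every Markov plan from every $(s,w)$.

To construct such a function, let $\chi(x)=\exp(-\min\{cx,1\})$. For a controller $\mathcal C$ in the real game, let $N_t$ count the tables loaded up to and including step $t$, and put

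$$J_i(\mathcal C)=\mathbb E_i\Big[\sum_t\chi(N_t)R_t+\chi(N)\Big]\in[1/e,2].$$

At a terminal starting state $J_i=1$. Maximising over deterministic controllers started at $s$, define

$$U(s,w)=\max_{\mathcal C}\sum_iw_i\log J_i(\mathcal C).$$

**Lemma 1.** *$U$ is admissible.*

*Proof.* The first three properties follow from the definition and $|\log J_i|\le1$. For the fourth, by linearity we may assume that the Markov plan stops deterministically, and not at once.

Build a real controller as follows. It loads the table of the plan's underlying real actions. When the plan stops at $h$, it hands over to a maximiser $\mathcal C_h$ for $U(s_h,w\circ Q(h))$. Since $\chi(1+x)\ge e^{-c}\chi(x)$, this controller satisfies

$$J_i\ge e^{-c}\sum_{h\text{ stopped}}K_i(h)\,J_i(\mathcal C_h).$$

Here $K_i(h)$ is the product of the weights along $h$, and the histories ending in $\dagger$ account for the rewards earned before the handover. Since $Q_i$ is a probability distribution on stopped histories, Jensen's inequality gives

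$$\log J_i\ge-c+\sum_{h\text{ stopped}}Q_i(h)\Big[\log\frac{K_i(h)}{Q_i(h)}+\log J_i(\mathcal C_h)\Big].$$

The first part of the sum is the expected total of $\ell_i$. Multiply by $w_i$, sum over $i$, and use (3). $\square$

### C.2 Smoothing halves the advantage of adaptivity

For a standard Gaussian vector $g$, let $\xi_i(g)=\exp(\sigma_ig_i-\sigma_i^2/2)$, and define

$$(\mathsf SF)(s,w)=\mathbb E\,F(s,w\circ\xi).$$

Since $\mathbb E\xi_i=1$, we have $G_{\mathsf SF}=\mathsf SG_F$, and $\mathsf S$ preserves admissibility.

Let $\delta=c_1/\sqrt{\log(1/c)}$ and $\rho=\delta/1100$, where $c_1\le1/100$ is a small absolute constant fixed below. For a non-empty $I\subseteq[n]$ and a tilted action $q$, define

$$\bar Q_I=\frac{\sum_{i\in I}\sigma_i^{-2}Q_i}{\sum_{i\in I}\sigma_i^{-2}},\qquad d_I=\sum_{i\in I}\sigma_i^{-2}H(Q_i,\bar Q_I),\qquad\lambda_I=\min\Big\{1,\ \frac{d_I}{\rho^2}+c\max_{i\in I}\ell_i^-\Big\},$$

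where $\ell^\pm=\max\{\pm\ell,0\}$.

A *block* is a plan subject to one more rule: after each step it is forced to end with probability $\lambda_I(q)$, where $I$ is the support of the weight vector before that step. Write $[\![f]\!]_{\rm b}$ for the sum $[\![f]\!]$ with each term multiplied by the probability that no forced end has yet occurred. Forced ends contribute no $\perp$ term. Multiplication by $\xi$ preserves supports, so it does not change these probabilities. A Markov plan with forced ends is still a Markov plan.

Every admissible $F$ and every block satisfy

$$-(2+1/c)\,|w|\ \le\ [\![G_F]\!]_{\rm b}\ \le\ 3|w|. \tag{4}$$

To see this, apply (3), counting forced ends as stops. The $F$ terms contribute at most $2|w|$ in absolute value. The stopped histories have total $K_i$-weight at most 2, so by Jensen's inequality the expected total of $\ell_i$ is at most $\log 2$. In the other direction, $\ell_i\ge-\lambda_I/c$ for $i\in I$, and the expected total of $\lambda_I$ in a block is at most 1, being the probability of a forced end.

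Let $A(F)\in[0,3]$ be the supremum of $[\![G_F]\!]_{\rm b}/|w|$ over all plans and all $(s,w)$ with $w\neq0$.

**Lemma 2 (halving).** *If $c_1$ is small enough, every admissible $F$ satisfies $A(\mathsf SF)\le A(F)/2+2c$.*

*Proof.* Write $A=A(F)$.

*Step 1: non-negative costs.* Let $\psi(s,w)\in[0,A|w|]$ be the largest value of $[\![G_F]\!]_{\rm b}$ from $(s,w)$. Define $\gamma(s,\perp,w)=\psi(s,w)$ and

$$\gamma(s,q,w)=\psi(s,w)-G_F(s,q,w)-\big(1-\lambda_{\operatorname{supp}w}(q)\big)\sum_y\psi\big(s_y,w\circ Q(y\mid q)\big).$$

Bellman's equation gives $\gamma\ge0$, and telescoping gives $[\![G_F]\!]_{\rm b}=\psi(s,w)-[\![\gamma]\!]_{\rm b}$. Put $\bar\gamma=\mathsf S\gamma$. Averaging over $\xi$, every plan $\pi$ satisfies

$$[\![G_{\mathsf SF}]\!]_{\rm b}=\mathsf S\psi(s,w)-\Gamma(\pi),\qquad\Gamma(\pi):=[\![\bar\gamma]\!]_{\rm b}. \tag{5}$$

Fix $(s,w)$ with $|w|=1$ and a plan $\pi$ for which (5) is positive. Then $\Gamma(\pi)\le A$. We will find a Markov plan whose cost is at most $\Gamma(\pi)+A/2+c$. Since $\mathsf SF$ is admissible, (5) is at most $c$ for that plan, and the lemma follows.

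*Step 2: the weights rarely move far.* Let $I=\operatorname{supp}w$. Run any plan with outcomes drawn from $\bar Q_I$, and update the weights by $w_{t+1}=w_t\circ Q(y_t\mid q_t)/\bar Q_I(y_t\mid q_t)$. Toss the coin for a forced end before drawing the outcome. By homogeneity,

$$\Gamma=\mathbb E\sum_t\bar\gamma(s_t,q_t,w_t),$$

where the sum runs over the decision times reached. Define

$$x_t=\Big(\frac1{\sigma_i}\log\frac{w_{t,i}}{w_i}\Big)_{i\in I},\qquad\omega_t=\mathbb E_g\max_{u\le t}|\langle g,x_u\rangle|,$$

with $\omega_t=\infty$ once a coordinate in $I$ has vanished. Call a decision time *good* if $\omega_t\le\delta$. Good times form an initial segment. At a good time $\|x_t\|\le2\delta$, so $e^{-2\delta}w\le w_t\le e^{2\delta}w$ and the support is $I$.

Let $B$ be the event that a decision time that is not good is reached. A superscript $\circ$ denotes a plan modified to stop at the first such time. For the modified plan, let $w_*$ be the weight vector at its last decision time. We claim that

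$$\mathbb P(B)\le0.01,\qquad\mathbb E\big[|w_*|\mathbf 1_B\big]\le0.03. \tag{6}$$

Only steps not followed by a forced end affect these quantities. At such a step $\lambda_I<1$, so $d_I\le\rho^2\lambda_I$. The expected total of $d_I$ over these steps is therefore at most $\rho^2$.

At one such step put $v_i=\sqrt{Q_i(y)/\bar Q_I(y)}-1$ and $H_i=H(Q_i,\bar Q_I)$. Conditionally, $\mathbb Ev_i^2=H_i$ and $\mathbb Ev_i=-H_i/2$. By Chebyshev's inequality and a union bound, the probability that some $|v_i|$ ever exceeds $1/2$ is at most $4\rho^2$. Outside that event the increment of $x_{t,i}$ is

$$\frac{2\log(1+v_i)}{\sigma_i}=\frac{2v_i+H_i}{\sigma_i}+r_i,\qquad|r_i|\le\frac{2v_i^2+H_i}{\sigma_i}.$$

The first terms sum to a vector martingale $\mathcal M_t$ whose final second moment is at most $4\rho^2$. Doob's inequality for each fixed $g$, averaged over $g$, gives $\mathbb E\,\mathbb E_g\max_t|\langle g,\mathcal M_t\rangle|\le4\rho$. The bounds on $|r_i|$, summed over coordinates and steps, have expectation at most $3\rho^2$, because $\sigma_i^{-1}\le\sigma_i^{-2}$. This sum bounds the contribution of the remainders to $\omega_t$. Markov's inequality now gives

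$$\mathbb P(B)\le4\rho^2+(4\rho+3\rho^2)/\delta\le11\rho/\delta=0.01.$$

The weights at decision times form a martingale, so $\mathbb E|w_*|=1$. Off $B$ we have $|w_*|\ge e^{-2\delta}$. Hence $\mathbb E[|w_*|\mathbf 1_B]\le\mathbb P(B)+2\delta$, which proves (6).

*Step 3: freezing the weights changes the cost little.* For any plan let

$$X=\mathbb E\sum_{t\text{ good}}\bar\gamma(s_t,q_t,w_t),\qquad\tilde X=\mathbb E\sum_{t\text{ good}}\bar\gamma(s_t,q_t,w).$$

We claim that

$$|\tilde X-X|\le0.01\,X+0.01\,c. \tag{7}$$

At a good time, shifting the Gaussian by $x_t$ gives

$$\bar\gamma(s_t,q_t,w)=\mathbb E_g\Big[\gamma\big(s_t,q_t,w_t\circ\xi(g)\big)\,e^{-\langle g,x_t\rangle-\|x_t\|^2/2}\Big].$$

Take $g$ independent of the path, and set

$$\gamma_t=\gamma\big(s_t,q_t,w_t\circ\xi(g)\big),\qquad Y=\sum_{t\text{ good}}\gamma_t,\qquad\zeta=\max_{t\text{ good}}\Big(|\langle g,x_t\rangle|+\tfrac12\|x_t\|^2\Big).$$

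Then $X=\mathbb EY$. Since $\gamma\ge0$ and $e^{1/101}\le1.01$,

$$|\tilde X-X|\le\mathbb E[(e^\zeta-1)Y]\le0.01\,X+\|Y\|_{L^2}\,\big\|e^\zeta\mathbf 1\{\zeta>1/101\}\big\|_{L^2}. \tag{8}$$

To bound $\|Y\|_{L^2}$, fix $g$ and condition on the history up to and including the choice at a good time $t$. The expected sum of the $\gamma_u$ over good $u\ge t$ is at most $[\![\gamma]\!]_{\rm b}$ for a plan started at $(s_t,w_t\circ\xi)$. By Step 1 and (4), this is at most

$$(5+1/c)\,|w_t\circ\xi|\le(12/c)\,|w\circ\xi|.$$

Now use $Y^2\le2\sum_t\gamma_t\sum_{u\ge t}\gamma_u$ and $\mathbb E|w\circ\xi|^2\le e$. This gives $\|Y\|_{L^2}\le28/c$.

For the other factor, fix the path. The function $g\mapsto\max_{t\text{ good}}|\langle g,x_t\rangle|$ has mean at most $\delta$ and is $2\delta$-Lipschitz. Hence $\mathbb P(\zeta>2\delta+2\delta x)\le e^{-x^2/2}$ for $x\geq0$. For small $c_1$, Cauchy–Schwarz bounds the last factor in (8) by

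$$(\mathbb Ee^{4\zeta})^{1/4}\,\mathbb P(\zeta>1/101)^{1/4}\le Ce^{-1/(C\delta^2)}=C\,c^{1/(Cc_1^2)}.$$

Since $c\le1/8$, this is at most $c^2/2800$ for a small enough absolute constant $c_1$. That proves (7).

*Step 4: solve the frozen problem.* Consider the ordinary finite-horizon MDP with transitions $\bar Q_I$, termination probabilities $\lambda_I$, and costs $\bar\gamma(s',q,w)$ at the fixed vector $w$, stopping included. Backward induction gives a deterministic Markov policy $\mu$ that is optimal among all plans. This process agrees with the process of Step 2 up to the first time that is not good.

Costs are non-negative, and stopping in the frozen MDP costs at most $A$. Comparing $\mu$ with $\pi^\circ$, and using (6), (7) and $X(\pi)\le\Gamma(\pi)$, we obtain

$$\tilde X(\mu)\le\tilde X(\pi)+0.01A\le1.01\,\Gamma(\pi)+0.01A+0.01c.$$

Applying (6) and (7) to $\mu$, and using $\Gamma(\pi)\le A$,

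$$\Gamma(\mu^\circ)\le X(\mu)+0.03A\le\frac{\tilde X(\mu)+0.01c}{0.99}+0.03A\le\Gamma(\pi)+\frac A2+c.$$

The plan $\mu^\circ$ is Markov, as required. $\square$

### C.3 Counting blocks

From now on let $F=\mathsf S^kU$. Lemmas 1 and 2 give $A(F)\le3\cdot2^{-k}+4c\le5c$. Write $\alpha_i$ for the value at the empty history, and put

$$Z=\sum_ib_i\alpha_i=1+V^\star(b),\qquad u_i=b_i\alpha_i/Z.$$

**Lemma 3.** $\ \sum_iu_i\log\alpha_i-F(s_0,u)\le C\eta$.

*Proof.* Start with weights $u$ and play $q(h)$ at every history $h$, multiplying the weights by $Q(y\mid q(h))$ after outcome $y$. Before each step, *delete* (set to zero) every coordinate with $0<w_i<c|w|$. Let $w(h)$ be the vector after deletion, and call its positive coordinates *alive*.

On any set of histories none of which extends another, the weights have total mass at most 1. A coordinate is deleted at most once on a path, so the total deleted mass is at most $nc$.

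Let $D(h,w)=\sum_iw_i\log\alpha_i(h)-F(s_h,w)$. It is 2-Lipschitz in $w$ and vanishes at terminal states. By (2),

$$D(h,w)=G_F(s_h,q(h),w)+\sum_yD\big(hy,w\circ Q(y\mid q(h))\big).$$

Therefore

$$D(\varnothing,u)\le\sum_hG_F\big(s_h,q(h),w(h)\big)+2nc. \tag{9}$$

Cut this run into blocks. A new block starts at the root, after each forced end, and at each deletion, where the previous block stops voluntarily. A block starting at $h$ contributes at most $5c|w(h)|$ to (9). Write $\lambda(h)$ and $d(h)$ for the quantities of §C.2 on the alive set. The expected total starting mass of all blocks is at most

$$1+n+\sum_h\lambda(h)|w(h)|. \tag{10}$$

We bound the two parts of $\lambda$ in turn. Let $\tilde{\mathbb E}_i$ denote expectation along the run under $Q_i$.

*The reward part.* Alive coordinates satisfy $w_i\ge c|w|$, so this part contributes at most $\sum_iu_i\tilde{\mathbb E}_i\sum_t\ell_i^-$. By (2), $\tilde{\mathbb E}_i\sum_t\ell_i=\log\alpha_i\ge0$. By Jensen's inequality, $\ell_i\le\log(1+K_i(\dagger))\le2Q_i(\dagger)$. As $\dagger$ occurs at most once,

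$$\tilde{\mathbb E}_i\sum_t\ell_i^-\le\tilde{\mathbb E}_i\sum_t\ell_i^+\le2.$$

*The information part.* The triangle inequality for $\sqrt H$ and the convexity of $H$ give, for every $i\in I$,

$$d_I\le4\sum_{j\in I}\sigma_j^{-2}H(Q_i,Q_j).$$

Fix $i$ and $j$, both alive at the root. Let $O_t=u_jQ_j(h_t)/(u_iQ_i(h_t))$, and let $H_t$ be $H(Q_i,Q_j)$ at step $t$. Under $Q_i$, the process

$$\sqrt{O_t}\,\exp\Big(\tfrac12\sum_{t'<t}H_{t'}\Big)$$

is a non-negative supermartingale, because $\sum_y\sqrt{Q_i(y)Q_j(y)}=1-H_t/2\le e^{-H_t/2}$. While both coordinates are alive, $c\le O_t\le1/c$. By Ville's inequality, the probability that $\frac12\sum_{t'<t}H_{t'}\ge x$ at some time when both are alive is at most $e^{-x}/c$. Integrating, and allowing $H_t\le2$ for the last step,

$$\tilde{\mathbb E}_i\sum_t\mathbf 1\{i,j\text{ alive}\}\,H_t\le4+2\log(1/c).$$

Since $\sum_j\sigma_j^{-2}=k\bar m$, it follows that $\sum_hd(h)|w(h)|\le4k\bar m\,(4+2\log(1/c))$.

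Both $k$ and $\rho^{-2}$ are $O(L)$, so (10) is at most $C\bar mL^3$. Then (9) is at most $Cc\,\bar mL^3=C\eta$. $\square$

### C.4 Returning to the real game

**Proof of Proposition 2.** Let $J^\star=\max_{\mathcal C}\sum_ib_iJ_i(\mathcal C)$. For any non-zero $v\ge0$ supported on $\operatorname{supp}b$, Jensen's inequality with weights $v/|v|$ gives

$$|v|\log J^\star\ge U(s_0,v)-\sum_iv_i\log\frac{v_i}{|v|\,b_i}.$$

The operator $\mathsf S^k$ multiplies coordinate $i$ by an independent mean-one log-normal variable $\Xi_i$ of log-variance $1/m_i$. Take $v=u\circ\Xi$ and average. Since $\mathbb E|v|=1$ and $u_i/b_i=\alpha_i/Z$,

$$\log J^\star\ge\log Z+\Big[F(s_0,u)-\sum_iu_i\log\alpha_i\Big]-\mathbb E\sum_iu_i\Xi_i\log\frac{\Xi_i}{|v|}.$$

The bracket is at least $-C\eta$ by Lemma 3. Also $\mathbb E[|v|\log(|v|/\Xi_1)]\ge\mathbb E[|v|-\Xi_1]=0$. The last expectation is therefore at most

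$$\sum_iu_i\,\mathbb E\Big[\Xi_i\log\frac{\Xi_i}{\Xi_1}\Big]=\sum_{i\ge2}\frac{u_i}2\Big(\frac1{m_i}+\frac1{m_1}\Big)\le2\varphi(b)\le2\eta,$$

where we used $m_1\ge m_i$ and $u_i\le2b_i$. As $Z\le2$, we conclude that $J^\star\ge1+V^\star(b)-C\eta$.

Let $\mathcal C$ attain $J^\star$. Since $J^\star\le V_b(\mathcal C)+\mathbb E\chi(N)$,

$$\big[V^\star(b)-V_b(\mathcal C)\big]+\mathbb E[1-\chi(N)]\le C\eta.$$

Both terms are non-negative, and $1-\chi(N)\ge\frac12\min\{cN,1\}$. Modify $\mathcal C$ to keep its $\lceil1/c\rceil$-th table to the end. This costs at most $\mathbb P(cN\ge1)\le C\eta$. The modified controller loads at most $(2/c)\min\{cN,1\}$ tables, which has expectation at most $C\eta/c=C\bar mL^3$. $\square$

### C.5 The theorem and its corollaries

**Proof of Theorem 1.** The lower bound is Proposition 1. For the upper bound, now put $L=\log(8M/\varepsilon)$ and $M_0=M/(C_1L^4)$, with $C_1$ a large absolute constant.

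If $M_0<1$, use one table that is optimal for partner 1. Its loss is at most $1-b_1\le(1+M)\Phi_M(b)\le CL^4\varepsilon$.

Otherwise, multiply an optimal allocation in Definition 1 by $M_0/M$ to obtain $(m_i)_{i\ge2}$, and set $m_1=M_0$. Discard the hypotheses with $m_i<1$. Then

$$\sum_{i\text{ discarded}}b_i+\sum_{i\ge2\text{ kept}}\frac{b_i}{m_i}\le\sum_{i\ge2}\frac{2b_i}{1+m_i}\le2C_1L^4\varepsilon. \tag{11}$$

Let $\kappa$ be the kept mass, and let $b'$ be $b$ conditioned on the kept set. A controller with loss $x$ for $b'$ has loss at most $\kappa x+1-\kappa$ for $b$. On the kept set, $\bar m\le2M_0$.

Play in stages. At the start of a stage, let $\hat b$ be the current posterior from $b'$, and run the controller of Proposition 2 with $\eta=\min\{1,\varphi(\hat b)+\varepsilon\}$. It loads at most $N_0=CM_0L^3$ tables in expectation. End the stage just before it would load more than $\lceil2N_0\rceil$ tables, which has conditional probability at most $1/2$.

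After $r=\lceil\log_2(1/\varepsilon)\rceil+1$ stages, or on any history impossible under $b'$, keep the current table to the end. At most $r\lceil2N_0\rceil$ tables are ever loaded, which is at most $M$ if $C_1$ is large enough.

The loss of any policy is the expected sum of its Bellman gaps in the belief MDP. These gaps are non-negative, so ending a stage early cannot increase that stage's contribution. The posterior is a martingale, and $\varphi$ is linear and non-negative. Each stage therefore contributes at most $C(\varphi(b')+\varepsilon)$. Play after the last stage contributes at most $2^{-r}\le\varepsilon$. The loss for $b'$ is at most $CL(\varphi(b')+\varepsilon)$, and by (11) the loss for $b$ is at most $CL^5\varepsilon$. $\square$

**Proof of Corollary 1.** The claim is trivial if $M<n$. Otherwise the allocation $m_i=M/n$ gives $\Phi_M(b)\le n/M$ for every $b$. By Theorem 1, for every $b$ some deterministic $M$-switch controller satisfies

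$$\sum_ib_i\big(V_i(\mathcal C)-V_i(\pi)\big)\ge-C\,\frac nM\log^5(8M).$$

There are finitely many such controllers. The minimax theorem gives a mixture of them that satisfies the bound for each $i$. $\square$

**Proof of Corollary 2.** The sum in (1) omits the largest term, so it is at most $\sum_{i\ne\theta}\sqrt{b_i}\le\sum_{i\ne\theta}\sqrt{b_i/b_\theta}$. By the bound quoted in §4, the last sum times $\mathbf 1_{\mathcal E_d}$ has expectation at most $S_\theta e^{-d}$. Apply Markov's inequality and (1). $\square$
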